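\documentclass[12pt]{amsart}
\usepackage{amssymb}
\numberwithin{equation}{section}
\allowdisplaybreaks[4]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\begin{document}
\def\O{\Omega}
\def\p{\partial}
\def\LT{{L^2(\O)}}
\def\R{\mathbb{R}}
\def\argmin{\mathop{\rm argmin}}
\def\dist{\mathop{\rm dist}\nolimits}
\def\diam{\mathop{\rm diam}\nolimits}
\def\dv{\mathop{\rm div}\nolimits}
\def\cT{\mathcal{T}}
\def\cH{\mathcal{H}}
\def\cM{\mathcal{M}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cJ{\mathcal{J}}
\def\fa{\mathfrak{a}}

\title[Pointwise Estimates for Rough Coefficients]
{De Giorgi--Nash--Moser Estimates for Finite Elements on Quasi-Uniform Meshes
and Point Tracking Optimal Control with Rough Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
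We consider Lagrange finite elements of fixed degree on quasi-uniform simplicial
meshes of a Lipschitz polytope in $\R^d$, for a uniformly elliptic Dirichlet problem
in divergence form whose symmetric coefficient matrix is merely bounded and
measurable. Without any acuteness condition on the mesh, we prove uniform H\"older
bounds, the stability of the Ritz projection for a range of power weights, a weak
maximum principle, a Harnack inequality with a remainder term, and upper and interior
lower bounds for discrete Green's functions. For $d\geq3$ the lower bound excludes a
ball of radius $O(h)$ around the pole. For $d=2,3$ we deduce that the two usual
discretizations of the point tracking problem with pointwise control constraints
converge for all such coefficients, and that on sufficiently fine meshes the
variational discretization is quasi-optimal in weighted norms.
\end{abstract}
\maketitle

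\section{Introduction}\label{sec:Introduction}
Let $\O\subset\R^d$ $(d\geq2)$ be a bounded Lipschitz polytope, not necessarily
convex. Given $\Lambda\geq1$, let $\cM$ be the set of measurable symmetric matrix
fields with eigenvalues in $[1,\Lambda]$. We fix $A\in\cM$ and write
\begin{equation*}
 \fa(v,w)=\int_\O A\nabla v\cdot\nabla w\,dx,\qquad (v,w)=\int_\O vw\,dx.
\end{equation*}
The solution $Su\in H^1_0(\O)$ of the state equation is defined by
$\fa(Su,w)=(u,w)$ for all $w\in H^1_0(\O)$. For $d=2,3$, distinct points
$x_1,\ldots,x_J\in\O$, targets $d_1,\ldots,d_J\in\R$ and constants $\beta>0$, $a<b$,
the point tracking problem reads
\begin{equation}\label{eq:OCP}
 \bar u=\argmin_{u\in U}\frac12\Big(\sum_{j=1}^J[(Su)(x_j)-d_j]^2
 +\beta\|u\|_\LT^2\Big),\qquad \bar y=S\bar u,
\end{equation}
where $U=\{u\in\LT:\,a\leq u\leq b\}$. The point values exist by the theorem of
De~Giorgi and Nash.
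\par
Finite element methods for \eqref{eq:OCP} with the Laplacian or with regular
coefficients are analyzed in \cite{BDE,AOS,BMV}. Our starting point is the work of
Brenner and Sung \cite{BS}. They treat the Laplacian on convex domains and point out
that their results extend to sufficiently smooth coefficients. Their analysis reduces
the problem to two pointwise properties of the finite element method: an interior
maximum norm estimate \cite{SW}, and the growth of the discrete Green's function near
its pole, which they establish for $d=2$. The proofs of both use $H^2$ regularity.
For a general $A\in\cM$ and $d=3$, we do not know of a proof in the literature that
the discrete solutions converge on general quasi-uniform meshes, or even that Galerkin
solutions with bounded data stay bounded as the mesh is refined. The purpose of this
paper is to supply the missing pointwise theory.
\par
Let $\cT_h$ belong to a quasi-uniform family of conforming simplicial triangulations
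of $\O$ with mesh size $h\to0$. Let $X_h$ be the space of continuous piecewise
polynomials of a fixed degree $k\geq1$ and $V_h=X_h\cap H^1_0(\O)$. The Ritz
projection $R_hv\in V_h$ of $v\in W^{1,1}(\O)$ and the discrete Green's function
$G_{z,h}\in V_h$ with pole $z\in\bar\O$ are given by
\begin{equation*}
 \fa(R_hv,\chi)=\fa(v,\chi),\qquad \fa(G_{z,h},\chi)=\chi(z)
 \qquad\forall\,\chi\in V_h.
\end{equation*}
We put $\delta(x)=\dist(x,\p\O)$, $\Gamma(r)=r^{2-d}$ if $d\geq3$, and
$\Gamma(r)=\ln(4\diam\O/r)$ if $d=2$. Our main result is the following.

\begin{theorem}\label{thm:Main}
Let $d\geq2$, $A\in\cM$, and let $\cT_h$ be quasi-uniform. There is
$\alpha_0\in(0,1]$, depending only on $d$, $\Lambda$ and the Lipschitz constant of
$\p\O$, for which the following statements hold. The constants are independent of $h$
and of the points and radii involved, and they depend on $A$ only through $\Lambda$.
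\begin{enumerate}
\item[(i)] {\rm(Weighted stability)} If $|s|<d-2+2\alpha_0$, $z\in\R^d$ and
$v\in W^{1,1}(\O)$, then
\begin{equation*}
 \int_\O|x-z|^s|\nabla R_hv|^2dx\leq C\int_\O|x-z|^s|\nabla v|^2dx.
\end{equation*}
\item[(ii)] {\rm(H\"older estimate)} Let $q>d$ and $0<\gamma<\min(\alpha_0,1-d/q)$.
If $v\in V_h$ satisfies $\fa(v,\chi)=\int_\O F\cdot\nabla\chi\,dx$ for all
$\chi\in V_h$, then
\begin{equation*}
 \|v\|_{C^{0,\gamma}(\bar\O)}\leq C\|F\|_{L^q(\O)}.
\end{equation*}
\item[(iii)] {\rm(Green's function)} We have $|G_{z,h}(x)|\leq C\,\Gamma(|x-z|+h)$
for $x,z\in\bar\O$. Moreover there are $c,\kappa>0$ such that
\begin{alignat*}{3}
 G_{z,h}(x)&\geq c\ln\frac{\delta(z)}{|x-z|+h}-C
 &\quad&\text{if $d=2$ and $|x-z|+h\leq\delta(z)/2$},\\
 G_{z,h}(x)&\geq c\,|x-z|^{2-d}
 &\quad&\text{if $d\geq3$ and $\kappa h\leq|x-z|\leq\delta(z)/2$}.
\end{alignat*}
\item[(iv)] {\rm(Harnack inequality)} Let $v\in X_h$ be nonnegative in
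$B(x,R)\subset\O$, and let $\fa(v,\chi)=0$ for all $\chi\in V_h$ supported in
$B(x,R)$. Then, for every $N\geq1$,
\begin{equation*}
 \sup_{B(x,R/2)}v\leq C_N\Big(v(x)+(h/R)^N\sup_{B(x,R)}v\Big).
\end{equation*}
\item[(v)] {\rm(Weak maximum principle)} If $v\in X_h$ and $\fa(v,\chi)=0$ for all
$\chi\in V_h$, then
\begin{equation*}
 \|v\|_{L^\infty(\O)}\leq C\|v\|_{L^\infty(\p\O)}.
\end{equation*}
\end{enumerate}
\end{theorem}

\begin{remark}\label{rem:Exponent}
One may take for $\alpha_0$ any exponent for which the classical estimate
\eqref{eq:DeGiorgi} holds throughout $\cM$. In particular $\alpha_0$ does not depend
on $k$ or on the shape of the elements. The remainder in (iv) cannot be dropped, even
for constant coefficients (cf. Remark~\ref{rem:Example}).
\end{remark}

Uniform H\"older estimates for $P_1$ elements were proved by Aguilera and Caffarelli
\cite{AC} and by Diening, Scharle and S\"uli \cite{DSS}. These papers need sign
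conditions on the stiffness matrix, i.e., nonobtuseness of the mesh with respect to
$A$; in return \cite{DSS} allows graded meshes. Without sign conditions, the
$W^{1,p}$ stability for $p$ near $2$ (cf. \cite[Section~8.6]{BScott}) yields H\"older
bounds in two dimensions, but for $d\geq3$ it reaches $p>d$ only under further
restrictions such as small contrast. Weighted stability is known for the Laplacian on
convex polytopes \cite{DDO}. The weak maximum principle for the Laplacian is due to
Schatz \cite{Schatz} on polygons and to Leykekhman and Li \cite{LL} on convex
polyhedra, and nonconvex polyhedra are considered in \cite{GQ} for nonobtuse meshes.
Lower bounds for discrete Green's functions of the Laplacian can be found in
\cite{LP,BMV,BS} for $d=2$, and \cite{LP} also contains a planar Harnack inequality
under a condition on the mesh near the boundary. For $d=3$, Miller \cite{Miller} proves
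positivity away from the pole and reports computations with persistent negative
values. To our knowledge Theorem~\ref{thm:Main} is the first result of these types
for $d\geq3$ that covers all of $\cM$ without sign conditions, and (v) is new for
measurable coefficients also when $d=2$.
\par
We apply Theorem~\ref{thm:Main} to the two discretizations of \eqref{eq:OCP} studied
in \cite{BS}. The state lies in $V_h$, and the control is either piecewise constant,
in which case we set $\iota=1$, or not discretized, in which case $\iota=0$. The
discrete solution is $(\bar y_h,\bar u_h)$, and $\bar p$, $\bar p_h$ are the adjoint
states (cf. Sections~\ref{sec:Continuous} and~\ref{sec:Discrete}). No rate in terms of
$h$ alone can be expected for all $A\in\cM$ (cf. \cite{BO}). We therefore use the
approximation error
\begin{equation*}
 \eta_h=\sup_{\|f\|_\LT\leq1}\,\inf_{\chi\in V_h}\|\nabla(Sf-\chi)\|_\LT,
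\end{equation*}
which tends to $0$ for every $A\in\cM$ because $S:\LT\to H^1_0(\O)$ is compact.

\begin{theorem}\label{thm:Control}
Let $d\in\{2,3\}$, $A\in\cM$, and let $\cT_h$ be quasi-uniform. Put
$e_j=\bar y(x_j)-\bar y_h(x_j)$.
\begin{enumerate}
\item[(a)] For $0<\gamma<\min(\alpha_0,2-d/2)$ we have
\begin{equation*}
 \sum_{j=1}^Je_j^2+\beta\|\bar u-\bar u_h\|_\LT^2
 \leq C\big(\eta_h^{4\gamma/(d+2\gamma)}+\iota h\big)\sum_{j=1}^J(1+|d_j|),
\end{equation*}
where $C$ is independent of $h$, $\beta$, $J$, the points and the targets.
\item[(b)] There is $r_*>0$ such that, with $\O_*$ the set of points of $\O$ at
distance at least $r_*$ from every $x_j$ with $\bar y(x_j)\neq d_j$,
\begin{align*}
 \max_j|e_j|+\|\bar u-\bar u_h\|_\LT
 &\leq C\Big(\max_j|(\bar y-R_h\bar y)(x_j)|+\|\bar p-R_h\bar p\|_{L^2(\O_*)}\\
 &\hspace{50pt}+\iota h+(d-2)h^{3/2}\Big).
\end{align*}
\item[(c)] Let $d-2<s<\min(2,d-2+2\alpha_0)$, $\omega(x)=\min_j|x-x_j|$ and
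$\|v\|_\pm=\|\omega^{\pm s/2}\nabla v\|_\LT$. Then $\|\bar y\|_-$ and $\|\bar p\|_+$
are finite, and
\begin{align*}
 &\|\bar y-\bar y_h\|_-+\|\bar p-\bar p_h\|_++\|\bar u-\bar u_h\|_\LT\\
 &\hspace{60pt}\leq C\Big(\inf_{\chi\in V_h}\|\bar y-\chi\|_-
 +\inf_{\chi\in V_h}\|\bar p-\chi\|_++\iota h\Big).
\end{align*}
\end{enumerate}
The estimates in {\rm(b)} and {\rm(c)} hold for sufficiently small $h$. There the
constants, $r_*$ and the threshold for $h$ may depend on all data of \eqref{eq:OCP},
including $\beta$.
\end{theorem}

The classical proofs of De~Giorgi and Moser test the equation with truncations or
powers of the solution, which do not belong to $V_h$. We avoid such test functions.
The key observation (Lemma~\ref{lem:Limit}) is that a weak limit of Galerkin
solutions, with arbitrarily varying coefficients in $\cM$ and mesh sizes tending to
zero, solves an equation whose coefficient is again in $\cM$. The classical theory
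applies to this limit and can be transferred back to all scales above a fixed multiple
of $h$. This scheme is the compactness method of Avellaneda and Lin \cite{AL}. The
limit is identified by the div-curl argument of Murat and Tartar \cite{MT}; see
\cite{EG} for H-convergence of numerical schemes and \cite{IS} for the description of
elliptic equations by a pointwise inequality between flux and gradient.
\par
Sections~\ref{sec:Continuous} and~\ref{sec:Discrete} collect what we need about the
continuous and discrete problems. The compactness argument is carried out in
Section~\ref{sec:SetUp}. Theorem~\ref{thm:Main} is proved in
Section~\ref{sec:Pointwise} and Theorem~\ref{thm:Control} in Section~\ref{sec:Errors}.
Section~\ref{sec:Conclusion} discusses an extension and the limitations, and
Appendix~\ref{append:Caccioppoli} contains two local finite element estimates.
\par
Unless stated otherwise, constants depend only on $\O$, $\Lambda$, $k$, the
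quasi-uniformity of the meshes and the exponents under consideration. Balls are open,
$B_r=B(0,r)$, and $\|\cdot\|_D$ is the norm of $L^2(D)$. Functions on $\bar\O$ and
their gradients are extended by zero.

\section{Continuous Problem}\label{sec:Continuous}
\subsection{Three Classical Estimates}\label{subsec:Classical}
Since $\O$ is Lipschitz, there are $r_0,\ell>0$ with the following property. Every
point of $\p\O$ can be taken to the origin by a rigid motion after which $\O$
coincides in $B_{r_0}$ with the open epigraph $E_\psi$ of an $\ell$-Lipschitz function
$\psi:\R^{d-1}\to\R$ with $\psi(0)=0$.
\par
The constants in the next three statements are uniform over $A\in\cM$.
\par
Let $D=B_1$ or $D=B_1\cap E_\psi$, where $\psi$ is any $\ell$-Lipschitz function with
$\psi(0)=0$. If $v\in H^1(B_1)$ satisfies $\dv(A\nabla v)=0$ in $D$ and vanishes on
$B_1\setminus D$, then $v$ is continuous in $B_1$ and
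\begin{equation}\label{eq:DeGiorgi}
 |v(x)-v(0)|\leq C|x|^{\alpha_0}\|\nabla v\|_{B_1}\qquad\forall\,x\in B_{1/2},
\end{equation}
where $\alpha_0\in(0,1]$ and $C$ depend only on $d$, $\Lambda$ and $\ell$. This is the
De~Giorgi--Nash estimate (cf. \cite[Sections~8.9 and~8.10]{GT}) combined with the
Poincar\'e inequality.
\par
If $v\in H^1_{loc}(B_2)$ is nonnegative and $\dv(A\nabla v)=0$ in $B_2$, then Moser's
Harnack inequality (cf. \cite[Section~8.8]{GT}) states that
\begin{equation}\label{eq:Moser}
 \max_{\bar B_1}v\leq C_H\min_{\bar B_1}v.
\end{equation}
\par
Finally, for $d\geq3$ the Dirichlet Green's function $G^{B_2}$ of $-\dv(A\nabla\cdot)$
on $B_2$ satisfies (cf. \cite[Section~7]{LSW})
\begin{equation}\label{eq:LSW}
 G^{B_2}(x,z)\geq c_0>0\qquad\forall\,x,z\in\bar B_1.
\end{equation}

\subsection{Point Values}\label{subsec:PointValues}
Let $F_z(x)=(z-x)/(|\p B_1|\,|x-z|^d)$. Integration in polar coordinates shows that
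\begin{equation}\label{eq:Representation}
 v(z)=\int_\O F_z\cdot\nabla v\,dx
\end{equation}
for $v\in H^1_0(\O)\cap C(\bar\O)$ whenever the integrand belongs to $L^1(\O)$. By the
Cauchy--Schwarz inequality, such $v$ satisfy
\begin{equation}\label{eq:PointValue}
 |v(z)|^2\leq C\int_\O|x-z|^{-s}|\nabla v|^2dx\qquad\text{if $z\in\bar\O$ and $s>d-2$}.
\end{equation}
For $d=2,3$ we put $\cF f=\int_\O F_zf(z)\,dz$. Then (cf.
\cite[Lemmas~7.12 and~7.14]{GT})
\begin{equation}\label{eq:Potential}
 (f,v)=\int_\O\cF f\cdot\nabla v\,dx,\qquad
 \|\cF f\|_{L^q(\O)}\leq C\|f\|_\O\quad\text{if}\quad
 0\leq\frac12-\frac1q<\frac1d.
\end{equation}
The identity holds for $f\in\LT$ and $v\in H^1_0(\O)$, and also for
$f\in L^\infty(\O)$ and $v\in W^{1,1}_0(\O)$.

\subsection{The Adjoint State and the Optimal Control}\label{subsec:Adjoint}
Let $d=2,3$. For $q>d$ the operator $S$ maps $W^{-1,q}(\O)$ boundedly into
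$C(\bar\O)$. By duality (cf. \cite{Stampacchia}) each $z\in\O$ has a Green's function
$G_z\in W^{1,1}_0(\O)\cap\LT$ such that $(Sf)(z)=(G_z,f)$ for $f\in\LT$, and
$\fa(G_z,\chi)=\chi(z)$ for all Lipschitz functions $\chi$ that vanish on $\p\O$. In
particular $R_hG_z=G_{z,h}$.
\par
With $\Pi(t)=\max(a,\min(b,t))$, the unique solution of the strictly convex problem
\eqref{eq:OCP} is characterized by
\begin{equation}\label{eq:Optimality}
 \bar u=\Pi(-\bar p/\beta),\qquad \bar p=\sum_{j=1}^J\bar r_jG_{x_j},\qquad
 \bar r_j=\bar y(x_j)-d_j.
\end{equation}

\section{Discrete Problems}\label{sec:Discrete}
\subsection{Discrete Harmonic Functions}\label{subsec:Harmonic}
Let $I_h$ be the nodal interpolation operator onto $X_h$. For $T\in\cT_h$, a
polynomial $v$ of degree at most $k$ and a Lipschitz function $\phi$, we have the
standard estimates (cf. \cite{BScott})
\begin{gather}
 h\|\nabla v\|_T\leq C\|v\|_T,\qquad
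 \|v\|_{L^\infty(T)}\leq C|T|^{-1/p}\|v\|_{L^p(T)}\quad(p=1,2),\label{eq:Inverse}\\
 \|\nabla I_h\phi\|_{L^\infty(T)}\leq C\|\nabla\phi\|_{L^\infty(T)}.\label{eq:Ih}
\end{gather}
For smooth $\phi$ we also have the superapproximation property
\begin{equation}\label{eq:Super}
 \|\nabla(\phi v-I_h(\phi v))\|_T\leq Ch\big(\|\nabla\phi\|_{L^\infty(T)}\|\nabla v\|_T
 +\|D^2\phi\|_{L^\infty(T)}\|v\|_T\big).
\end{equation}
\par
For an open set $D\subset\R^d$, let $\cH(D)$ be the space of all $v\in X_h$ such that
$v=0$ on $D\cap\p\O$ and $\fa(v,\chi)=0$ for every $\chi\in V_h$ whose support lies in
$D$. Such a function, extended by zero, belongs to $H^1(D)\cap C(D)$. It satisfies the
Caccioppoli inequality
\begin{equation}\label{eq:Caccioppoli}
 \|\nabla v\|_{B(x,r)}\leq Cr^{-1}\|v\|_{B(x,2r)}
 \qquad\text{if $v\in\cH(B(x,2r))$ and $r\geq h$}.
\end{equation}
The estimates \eqref{eq:Super} and \eqref{eq:Caccioppoli} go back to \cite{NS}. We
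prove them in Appendix~\ref{append:Caccioppoli} to make clear that no regularity of
$A$ is involved.

\subsection{Two Discretizations of the Control Problem}\label{subsec:Discretizations}
Let $d=2,3$ and $S_h=R_hS$, so that $(S_hf)(z)=(G_{z,h},f)$. The discrete problems are
obtained from \eqref{eq:OCP} by replacing $S$ with $S_h$. One minimizes either over
the piecewise constant functions in $U$ ($\iota=1$), or over all of $U$ ($\iota=0$,
the variational discretization of \cite{Hinze}). Let $Q_h$ be the $\LT$ projection
onto piecewise constants in the first case and the identity in the second, and put
$g_j=Q_hG_{x_j,h}$. Replacing $u\in U$ by $Q_hu\in U$ leaves $(g_j,u)$ unchanged and
does not increase $\|u\|_\O$. Hence in both cases
\begin{equation}\label{eq:DOCP}
 \bar u_h=\argmin_{u\in U}\frac12\Big(\sum_{j=1}^J[(g_j,u)-d_j]^2
 +\beta\|u\|_\O^2\Big),
\end{equation}
the state $\bar y_h=S_h\bar u_h$ satisfies $\bar y_h(x_j)=(g_j,\bar u_h)$, and
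\begin{equation}\label{eq:DOptimality}
 \bar u_h=\Pi(-Q_h\bar p_h/\beta),\qquad
 \bar p_h=\sum_{j=1}^J[\bar y_h(x_j)-d_j]G_{x_j,h}.
\end{equation}

\section{Set-Up for the Pointwise Analysis}\label{sec:SetUp}
In this section and the next, $d\geq2$ is arbitrary.

\subsection{Limits of Galerkin Solutions}\label{subsec:Limits}
Rigid motions and dilations preserve the class $\cM$, the degree $k$ and the
quasi-uniformity constant. Below, $\O_n$ is an image of $\O$ under such a map. It
carries a mesh of size $h_n$, the image of one of our meshes, with finite element
spaces $V_n\subset X_n$ and interpolation operator $I_n$.

\begin{lemma}\label{lem:Limit}
Let $D\subset\R^d$ be open, $f\in L^\infty(\R^d)$, $A_n\in\cM$ and $h_n\to0$. Assume
that every compact subset of $D$ lies in $\O_n$ for large $n$, that $v_n\in X_n$
satisfies
\begin{equation}\label{eq:Sequence}
 \int A_n\nabla v_n\cdot\nabla\chi\,dx=\int f\chi\,dx
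 \qquad\text{for all $\chi\in V_n$ supported in $D$},
\end{equation}
and that $v_n\rightharpoonup v$ in $H^1_{loc}(D)$. Then there is $A_\infty\in\cM$ such
that $-\dv(A_\infty\nabla v)=f$ in $D$.
\end{lemma}
\begin{proof}
Along a subsequence, $\sigma_n=A_n\nabla v_n$ converges weakly in $L^2_{loc}(D)$ to
some $\sigma$, and $v_n\to v$ strongly in $L^2_{loc}(D)$. Let $\phi\in C_c^\infty(D)$.
For large $n$, both $I_n\phi$ and $I_n(\phi v_n)$ are admissible in
\eqref{eq:Sequence} and are supported in a fixed compact subset of $D$. Since
$I_n\phi\to\phi$ in $H^1$, the first choice gives $-\dv\sigma=f$ in $D$. By
\eqref{eq:Super} and the Friedrichs inequality, $I_n(\phi v_n)-\phi v_n\to0$ in $H^1$.
The second choice therefore gives
\begin{equation}\label{eq:DivCurl}
 \lim_{n\to\infty}\int\phi\,\sigma_n\cdot\nabla v_n\,dx
 =\int f\phi v\,dx-\int v\,\sigma\cdot\nabla\phi\,dx
 =\int\phi\,\sigma\cdot\nabla v\,dx,
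\end{equation}
where the last step is the equation $-\dv\sigma=f$ tested with $\phi v$.
\par
The matrix $(A_n-I)(\Lambda I-A_n)$ is positive semidefinite, so
\begin{equation*}
 |\sigma_n|^2+\Lambda|\nabla v_n|^2\leq(1+\Lambda)\,\sigma_n\cdot\nabla v_n.
\end{equation*}
We integrate this against $\phi\geq0$. The left-hand side is weakly lower
semicontinuous and the right-hand side converges by \eqref{eq:DivCurl}. As $\phi$ is
arbitrary, $\sigma$ and $\nabla v$ satisfy the same inequality almost everywhere in
$D$. With $m=(\Lambda+1)/2$ and $\zeta=\sigma-m\nabla v$, it can be written as
\begin{equation*}
 |\zeta|\leq\tfrac12(\Lambda-1)|\nabla v|.
\end{equation*}
Outside $D$ and where $\zeta=0$, we set $A_\infty=mI$. Elsewhere we set
\begin{equation}\label{eq:Matrix}
 A_\infty=mI+\frac{|\zeta|}{|\nabla v|}H,
\end{equation}
where $H$ is the Householder reflection taking $\nabla v/|\nabla v|$ to
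$\zeta/|\zeta|$, or $H=I$ if these vectors agree. Then $A_\infty$ is measurable and
symmetric, its eigenvalues lie in $[1,\Lambda]$, and $A_\infty\nabla v=\sigma$.
\end{proof}

\subsection{Decay of the Energy}\label{subsec:Decay}
We fix $\alpha\in(0,\alpha_0)$ and put $\mu=d-2+2\alpha$.

\begin{lemma}\label{lem:OneStep}
There are $\theta\in(0,1/4)$ and $K\geq1$ with the following property. If
$Kh\leq r\leq r_0$, and either $B(x,r)\subset\O$ or $x\in\p\O$, then
\begin{equation*}
 \|\nabla v\|_{B(x,\theta r)}^2\leq\theta^\mu\|\nabla v\|_{B(x,r)}^2
 \qquad\forall\,v\in\cH(B(x,r)).
\end{equation*}
\end{lemma}
\begin{proof}
Let $\theta\in(0,1/4)$, and suppose that no $K$ works for this $\theta$ and all
$A\in\cM$. We map the offending balls to $B_1$ and obtain $A_n\in\cM$, $h_n\to0$ and
discrete harmonic functions $v_n$ in $B_1$ with
\begin{equation}\label{eq:Contrary}
 \|\nabla v_n\|_{B_1}=1,\qquad \|\nabla v_n\|_{B_\theta}^2>\theta^\mu.
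\end{equation}
We may assume that all balls are of the same type.
\par
In the interior case we subtract the mean value of $v_n$ over $B_1$ and put $D=B_1$.
In the boundary case $\O_n\cap B_1=E_{\psi_n}\cap B_1$. Along a subsequence
$\psi_n\to\psi$ locally uniformly, and we put $D=E_\psi\cap B_1$. All $v_n$ then vanish
on the intersection of $B_1$ with a fixed open cone. In either case the Poincar\'e
inequality bounds $v_n$ in $H^1(B_1)$. A subsequence converges weakly in $H^1(B_1)$ and
strongly in $L^2(B_1)$ to a function $v$ with $\|\nabla v\|_{B_1}\leq1$ that vanishes
on $B_1\setminus D$.
\par
By Lemma~\ref{lem:Limit} with $f=0$, the estimate \eqref{eq:DeGiorgi} applies to $v$.
Since $v(0)=0$ in the boundary case, we may use \eqref{eq:Caccioppoli} for $v_n-v(0)$
in both cases, and we find
\begin{equation*}
 \limsup_{n\to\infty}\|\nabla v_n\|_{B_\theta}^2
 \leq C\theta^{-2}\|v-v(0)\|_{B_{2\theta}}^2\leq C_1\theta^{d-2+2\alpha_0}.
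\end{equation*}
Here $C_1$ is independent of $\theta$ and of the sequence. This contradicts
\eqref{eq:Contrary} if $\theta$ was chosen so that
$C_1\theta^{2(\alpha_0-\alpha)}<1$.
\end{proof}

\begin{lemma}\label{lem:Decay}
For all $x\in\R^d$, $0<\rho\leq r$ and $v\in\cH(B(x,r))$ we have
\begin{equation}\label{eq:Decay}
 \|\nabla v\|_{B(x,\rho)}^2\leq C(\rho/r)^\mu\|\nabla v\|_{B(x,r)}^2.
\end{equation}
\end{lemma}
\begin{proof}
Suppose first that $r\leq Kh$. If $y\in T\cap B(x,r/2)$ with $T\in\cT_h$, then the
simplex $y+\frac{r}{2Kh}(T-y)$ lies in $T\cap B(x,r)$ and has volume at least $cr^d$.
The second estimate in \eqref{eq:Inverse}, which is valid on every simplex, gives
$|\nabla v(y)|^2\leq Cr^{-d}\|\nabla v\|_{B(x,r)}^2$. Since $\mu\leq d$, this proves
\eqref{eq:Decay} for $\rho\leq r/2$, and the case $\rho>r/2$ is trivial.
\par
Next let $B(x,r)\subset\O$ or $x\in\p\O$. If $r\leq r_0$, we apply
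Lemma~\ref{lem:OneStep} to the radii $r,\theta r,\theta^2r,\ldots$ until the radius is
smaller than $\rho/\theta$ or $Kh$, and in the latter event we finish with the
previous step. Radii $r_0<r\leq\diam\O$ only change the constant. If $r>\diam\O$, then
$v\in V_h$ is an admissible test function, and $v=0$.
\par
In the general case we may assume $\rho<r/4$. Let
$t=\min(\max(\rho,\delta(x)),r/4)$. Either $t=\rho$, or $B(x,t)$ lies in $\O$ or in
its complement. Hence
\begin{equation*}
 \|\nabla v\|_{B(x,\rho)}^2\leq C(\rho/t)^\mu\|\nabla v\|_{B(x,t)}^2.
\end{equation*}
If $t=r/4$ we are done. Otherwise $\delta(x)\leq t$, and a point $x'\in\p\O$ nearest
to $x$ satisfies $B(x,t)\subset B(x',2t)\subset B(x',r/2)\subset B(x,r)$. It remains
to use the estimate for balls centered at $x'$.
\end{proof}

We apply \eqref{eq:Decay} to the balls $B(y,r/2)$ with $y\in B(x,r/2)$ and use
Morrey's Dirichlet growth theorem (cf. \cite[Section~7.9]{GT}). For
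$y,y'\in\bar B(x,r/2)$ and $v\in\cH(B(x,r))$, this gives
\begin{equation}\label{eq:Holder1}
 |v(y)-v(y')|\leq C\Big(\frac{|y-y'|}{r}\Big)^\alpha r^{1-d/2}\|\nabla v\|_{B(x,r)}.
\end{equation}
If in addition $v\in\cH(B(x,2r))$ and $r\geq h$, then by \eqref{eq:Caccioppoli}
\begin{equation}\label{eq:Holder2}
 |v(y)-v(y')|\leq C\Big(\frac{|y-y'|}{r}\Big)^\alpha\|v\|_{L^\infty(B(x,2r))}.
\end{equation}

\section{Pointwise Estimates}\label{sec:Pointwise}
We now prove the five parts of Theorem~\ref{thm:Main} in turn.

\subsection{Weighted Stability and the H\"older Estimate}\label{subsec:Weighted}
For $F\in L^1(\O)^d$ let $\cP_hF=\nabla w$, where $w\in V_h$ satisfies
$\fa(w,\chi)=\int_\O F\cdot\nabla\chi\,dx$ for all $\chi\in V_h$. The operator $\cP_h$
has norm at most $1$ on $\LT^d$, and it is symmetric:
\begin{equation}\label{eq:Symmetry}
 \int_\O\cP_hF\cdot F'\,dx=\int_\O F\cdot\cP_hF'\,dx.
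\end{equation}
\par
Fix $z\in\R^d$ and let $D_i=\{x\in\O:\,2^i\leq|x-z|<2^{i+1}\}$ for $i\in\mathbb{Z}$.
If $F\in\LT^d$ vanishes outside $D_j$, then $w\in\cH(B(z,2^j))$. For $i<j$,
Lemma~\ref{lem:Decay} yields
\begin{equation*}
 \|\cP_hF\|_{D_i}\leq C2^{-\mu|i-j|/2}\|F\|_{D_j}.
\end{equation*}
This bound is obvious for $i=j$, and for $i>j$ it follows from the case $i<j$ by
\eqref{eq:Symmetry}. Since $\cP_h$ is continuous from $L^1(\O)^d$ to a finite
dimensional space, we may sum over $j$ to obtain
\begin{equation}\label{eq:OffDiagonal}
 \|\cP_hF\|_{D_i}\leq C\sum_{j\in\mathbb{Z}}2^{-\mu|i-j|/2}\|F\|_{D_j}
 \qquad\forall\,F\in L^1(\O)^d.
\end{equation}
\par
Given $|s|<d-2+2\alpha_0$, we choose $\alpha$ so that $\mu>|s|$. We multiply
\eqref{eq:OffDiagonal} by $2^{is/2}$ and apply Young's inequality for convolution with
the summable sequence $2^{-(\mu-|s|)|i|/2}$. The result is
\begin{equation}\label{eq:Weighted}
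 \int_\O|x-z|^s|\cP_hF|^2dx\leq C\int_\O|x-z|^s|F|^2dx.
\end{equation}
Part (i) is the case $F=A\nabla v$.
\par
For part (ii) let $s=d-2+2\gamma$, so that $s<d(1-2/q)$. By \eqref{eq:Weighted} with
the exponent $-s$ and H\"older's inequality,
\begin{equation*}
 \rho^{-s}\|\nabla v\|_{B(z,\rho)}^2\leq C\int_\O|x-z|^{-s}|F|^2dx
 \leq C\|F\|_{L^q(\O)}^2
\end{equation*}
for all $z\in\R^d$ and $\rho>0$. Morrey's theorem bounds the H\"older seminorm of $v$,
and $v$ vanishes on $\p\O$. This proves (ii).

\begin{remark}\label{rem:Interface}
Part (i) gives maximum norm rates for singularities of the kind produced by reentrant
edges and by polyhedral interfaces that the mesh resolves. Let $\varrho$ be the
distance to a finite union of affine subspaces of codimension two and $0<\tau<1$.
Assume that $y\in H^1_0(\O)\cap C^{0,\tau}(\bar\O)$ satisfies
$|\nabla y|\leq C\varrho^{\tau-1}$ and $|D^2y|\leq C\varrho^{\tau-2}$ inside every
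element. For $0<\epsilon<\tau$, treating separately the elements on which
$\min\varrho\leq h$, we get
$|\nabla(y-I_hy)|\leq Ch^{\tau-\epsilon}\varrho^{\epsilon-1}$. The integral of
$\varrho^{2\epsilon-2}$ over a ball of radius $r$ is at most $Cr^{d-2+2\epsilon}$.
Taking $d-2<s<d-2+2\min(\epsilon,\alpha_0)$ in \eqref{eq:PointValue} and applying (i)
to $y-I_hy$ with the exponent $-s$, we conclude that
$\|y-R_hy\|_{L^\infty(\O)}\leq C_\epsilon h^{\tau-\epsilon}$.
\end{remark}

\subsection{Upper Bounds for Discrete Green's Functions}\label{subsec:Upper}
By \eqref{eq:Representation} we have $\nabla G_{z,h}=\cP_hF_z$. Since
$\|F_z\|_{D_j}\leq C2^{j(1-d/2)}$ and $\mu>d-2$, the estimate \eqref{eq:OffDiagonal}
implies
\begin{equation}\label{eq:GreenGradient}
 \|\nabla G_{z,h}\|_{D_i}\leq C2^{i(1-d/2)}\qquad\text{and hence}\qquad
 \|\nabla G_{z,h}\|_{L^1(B(z,r))}\leq Cr.
\end{equation}
For $x\in\R^d\setminus\{z\}$ we have $G_{z,h}\in\cH(B(x,|x-z|/2))$. Therefore
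\eqref{eq:Holder1} and \eqref{eq:GreenGradient} give
\begin{equation}\label{eq:GreenHolder}
 |G_{z,h}(x)-G_{z,h}(y)|\leq C|x-y|^\alpha|x-z|^{2-d-\alpha}
 \qquad\text{if $|x-y|\leq|x-z|/4$}.
\end{equation}
We sum this along the points $z+(5/4)^n(x-z)$ until their distance from $z$ exceeds
$\diam\O$, where $G_{z,h}$ vanishes, and obtain
\begin{equation}\label{eq:GreenUpper}
 |G_{z,h}(x)|\leq C\,\Gamma(|x-z|)\qquad\forall\,x\in\bar\O\setminus\{z\}.
\end{equation}
If $|x-z|\leq h$ and $x\in T\in\cT_h$, then \eqref{eq:Inverse} and
\eqref{eq:GreenUpper} yield
$|G_{z,h}(x)|\leq Ch^{-d}\|G_{z,h}\|_{L^1(T)}\leq C\,\Gamma(2h)$. This proves the
upper bound in (iii).

\subsection{The Growth of Discrete Green's Functions}\label{subsec:Lower}
We will use the symmetry $G_{z,h}(x)=G_{x,h}(z)$. For a ball $B\subset\O$, let $f_B$
be its indicator function divided by $|B|$, and let $v_B\in V_h$ be the Galerkin
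solution with right-hand side $f_B$. Thus $v_B(y)=(G_{y,h},f_B)$.

\subsubsection{Two Dimensions}
By continuity we may assume $r=|x-z|>0$. Let $t=r+h\leq\delta(z)/2$ and $B=B(z,r/2)$.
Summing \eqref{eq:GreenHolder} along a ray and a circle around a pole $\zeta$, we find
\begin{equation*}
 |G_{\zeta,h}(y)-G_{\zeta,h}(y')|
 \leq C\Big(1+\Big|\ln\frac{|y-\zeta|}{|y'-\zeta|}\Big|\Big).
\end{equation*}
For distinct $y,\zeta\in B$ it follows that
\begin{align*}
 |G_{z,h}(x)-G_{\zeta,h}(y)|
 &\leq|G_{x,h}(z)-G_{x,h}(\zeta)|+|G_{\zeta,h}(x)-G_{\zeta,h}(y)|\\
 &\leq C\big(1+\big|\ln(|y-\zeta|/r)\big|\big).
\end{align*}
We average over $y,\zeta\in B$ and use the Cauchy--Schwarz inequality for $\fa$:
\begin{equation}\label{eq:Average}
 G_{z,h}(x)+C\geq(f_B,v_B)=\fa(v_B,v_B)\geq\frac{(f_B,\chi)^2}{\fa(\chi,\chi)}
 \qquad\forall\,\chi\in V_h\setminus\{0\}.
\end{equation}
Let $\chi\in V_h$ be the interpolant of the positive part of
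$\ln\big(\delta(z)/\max(|y-z|,t)\big)$. Then $\chi=\ln(\delta(z)/t)$ on $B$ and
$\chi=0$ outside $B(z,2\delta(z))$. By \eqref{eq:Ih} and $h\leq t$, we have
$|\nabla\chi(y)|\leq C/\max(|y-z|,t)$. Hence $\fa(\chi,\chi)\leq C\ln(\delta(z)/t)$,
and \eqref{eq:Average} gives the lower bound in (iii) for $d=2$.

\subsubsection{Three and More Dimensions}
Here \eqref{eq:GreenHolder} and \eqref{eq:GreenUpper} are invariant under dilations.
We may therefore assume that $z=0$, $|x|=1$ and $B_2\subset\O$, and we have to show
that $G_{x,h}(0)\geq c$ if the rescaled mesh size is small enough.
\par
Let $B=B_\epsilon$ with $\epsilon\leq1/4$. By \eqref{eq:GreenHolder} we have
$|v_B(x)-G_{x,h}(0)|\leq C\epsilon^\alpha$. We fix $\epsilon$ so that this is at most
$c_0/4$, with $c_0$ from \eqref{eq:LSW}. It suffices to prove that $v_B(x)\geq c_0/2$
for small mesh sizes. If this fails, there are rescaled domains $\O_n\supset B_2$,
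coefficients $A_n\in\cM$, mesh sizes $h_n\to0$ and points $y_n\in\p B_1$ such that the
corresponding solutions $v_n$ with right-hand side $f_B$ satisfy $v_n(y_n)<c_0/2$.
\par
The estimates \eqref{eq:GreenHolder} and \eqref{eq:GreenUpper} imply
\begin{equation*}
 |G_{\zeta,h}(y)-G_{\zeta,h}(y')|\leq C|y-y'|^\alpha
 \big(|y-\zeta|^{2-d-\alpha}+|y'-\zeta|^{2-d-\alpha}\big)
\end{equation*}
for all $y,y'\neq\zeta$. Averaging this and \eqref{eq:GreenUpper} over $\zeta\in B$,
we obtain on $\R^d$
\begin{equation*}
 |v_n(y)-v_n(y')|\leq C|y-y'|^\alpha,\qquad |v_n(y)|\leq C(1+|y|)^{2-d}.
\end{equation*}
Also $\|\nabla v_n\|_{\R^d}^2\leq\int f_Bv_n\,dx\leq C$. So a subsequence converges
uniformly on $\R^d$ and weakly in $H^1_{loc}(\R^d)$ to a continuous function $v$ that
tends to zero at infinity.
\par
Let $D=B_2\cup\{v<0\}$. Since $v_n=0$ outside $\O_n$, each compact subset of $D$ lies
in $\O_n$ for large $n$. By Lemma~\ref{lem:Limit},
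\begin{equation*}
 -\dv(A_\infty\nabla v)=f_B\geq0\qquad\text{in $D$}
\end{equation*}
for some $A_\infty\in\cM$. For $t>0$ the function $w=\max(-v-t,0)$ has compact support
in $D$. Testing with it gives $\int A_\infty\nabla w\cdot\nabla w\,dx\leq0$, so $w=0$.
Thus $v\geq0$ everywhere. The comparison principle in $B_2$ and \eqref{eq:LSW} now
give
\begin{equation*}
 v(y)\geq\int G^{B_2}(y,\zeta)f_B(\zeta)\,d\zeta\geq c_0\qquad\forall\,y\in\bar B_1.
\end{equation*}
This contradicts $v_n(y_n)<c_0/2$ and completes the proof of (iii).

\subsection{The Harnack Inequality}\label{subsec:Harnack}
\begin{lemma}\label{lem:Approximate}
For every $\epsilon>0$ there is $K_\epsilon\geq1$ such that the following holds. If
$\rho\geq K_\epsilon h$, $B(y,2\rho)\subset\O$ and $v\in\cH(B(y,2\rho))$ is
nonnegative in this ball, then
\begin{equation*}
 \max_{\bar B(y,\rho)}v\leq C_H\min_{\bar B(y,\rho)}v+\epsilon\sup_{B(y,2\rho)}v.
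\end{equation*}
\end{lemma}
\begin{proof}
Otherwise rescaling produces discrete harmonic functions $v_n$ in $B_2$, with
$A_n\in\cM$ and $h_n\to0$, such that $0\leq v_n\leq1$ in $B_2$ and
$\max_{\bar B_1}v_n>C_H\min_{\bar B_1}v_n+\epsilon$. By \eqref{eq:Caccioppoli} and
\eqref{eq:Holder2}, a subsequence converges weakly in $H^1_{loc}(B_2)$ and uniformly
on $\bar B_1$. By Lemma~\ref{lem:Limit} the limit satisfies \eqref{eq:Moser}, which is
a contradiction.
\end{proof}

We make the remainder quantitative by maximizing a weighted version of $v$, a device
familiar from the Krylov--Safonov proof of the Harnack inequality.

\begin{lemma}\label{lem:Harnack}
Let $N\geq1$ satisfy $2C_H(4/5)^N<1$. There is $\kappa_N\geq1$ such that, if
$B(x,R)\subset\O$ and $v\in\cH(B(x,R))$ is nonnegative in this ball, then
\begin{equation}\label{eq:Harnack}
 (R-|y-x|)^Nv(y)\leq2C_HR^Nv(x)+(\kappa_Nh)^N\sup_{B(x,R)}v
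 \qquad\forall\,y\in B(x,R).
\end{equation}
\end{lemma}
\begin{proof}
Let $\epsilon=2^{-N-1}$ and $\kappa_N=4K_\epsilon$. It suffices to consider a point
$y$ at which the left-hand side of \eqref{eq:Harnack} is maximal and positive. Put
$t=R-|y-x|$. If $t\leq\kappa_Nh$, there is nothing to prove.
\par
Let $t>\kappa_Nh$. By maximality, $v\leq2^Nv(y)$ in $B(y,t/2)$.
Lemma~\ref{lem:Approximate} with $\rho=t/4$ gives $v(y)\leq C_Hv(y')+v(y)/2$, that is,
\begin{equation}\label{eq:Step}
 v(y)\leq2C_Hv(y')\qquad\forall\,y'\in\bar B(y,t/4).
\end{equation}
Suppose that $|y-x|\geq t/4$, and let $y'$ be the point at distance $t/4$ from $y$ on
the segment from $y$ to $x$. Then $R-|y'-x|=5t/4$, and maximality gives
$v(y')\leq(4/5)^Nv(y)$. This is incompatible with \eqref{eq:Step}. Hence $|y-x|<t/4$,
and \eqref{eq:Step} with $y'=x$ proves \eqref{eq:Harnack}.
\end{proof}

Part (iv) follows for all large $N$. It then holds for every $N\geq1$, because it is
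trivial if $h>R$ and becomes stronger with increasing $N$ if $h\leq R$.

\begin{remark}\label{rem:Example}
Let $d=2$, $k=1$, and cut the squares of a uniform grid along the diagonals parallel
to $(1,1)$. For $A=\left(\begin{smallmatrix}5&-4\\-4&5\end{smallmatrix}\right)$ the
Galerkin equation at an interior node is
\begin{equation*}
 9(4v_{i,j}-v_{i+1,j}-v_{i-1,j}-v_{i,j+1}-v_{i,j-1})
 -4(2v_{i,j}-v_{i+1,j+1}-v_{i-1,j-1})=0.
\end{equation*}
It has the positive solution $v_{i,j}=2^{i+j}$. So (iv) is false without the remainder
term, however large $R/h$ is required to be.
\end{remark}

\subsection{The Weak Maximum Principle}\label{subsec:Maximum}
Let $v$ be as in (v), $M=\|v\|_{L^\infty(\O)}$ and $M_0=\|v\|_{L^\infty(\p\O)}$. After
a change of sign we may assume that $v(x)=M$ for some $x\in\bar\O$. Fix $N$ as in
Lemma~\ref{lem:Harnack}. We claim that there is a point $y\in\bar\O$ with
\begin{equation}\label{eq:NearBoundary}
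 v(y)\geq M/2\qquad\text{and}\qquad\delta(y)\leq4\kappa_Nh.
\end{equation}
If $\delta(x)\leq4\kappa_Nh$, take $y=x$. Otherwise let $R=\delta(x)$, and choose $y$
with $R-|y-x|=4\kappa_Nh$ on a segment from $x$ to a nearest boundary point. The
function $M-v$ takes values in $[0,2M]$ and vanishes at $x$. Hence \eqref{eq:Harnack}
gives $M-v(y)\leq4^{-N}2M\leq M/2$, as claimed.
\par
Let $y_0\in\p\O$ be nearest to $y$ and $r=Lh$, where $L\geq8\kappa_N$ is to be chosen.
Let $v_0\in X_h$ agree with $v$ at the nodes on $\p\O\cap B(y_0,3r)$ and vanish at all
other nodes. Then $v_0=v$ on $\p\O\cap B(y_0,2r)$, the support of $v_0$ lies in
$B(y_0,4r)$, and $|v_0|+h|\nabla v_0|\leq CM_0$. For $z\in\bar\O\cap B(y_0,2r)$, the
estimate \eqref{eq:GreenGradient} yields
\begin{equation*}
 |(R_hv_0)(z)|=|\fa(v_0,G_{z,h})|
 \leq Ch^{-1}M_0\|\nabla G_{z,h}\|_{L^1(B(z,6r))}\leq CLM_0.
\end{equation*}
Thus $w=v_0-R_hv_0$ satisfies $|w|\leq CLM_0$ in $B(y_0,2r)$. The function $v-w$
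belongs to $\cH(B(y_0,2r))$ and vanishes at $y_0$. By \eqref{eq:Holder2} and
\eqref{eq:NearBoundary},
\begin{equation*}
 M/2\leq|w(y)|+|(v-w)(y)|\leq CLM_0+C_2L^{-\alpha}(M+CLM_0),
\end{equation*}
with constants independent of $L$. Choosing $L$ so that $C_2L^{-\alpha}\leq1/4$, we
obtain $M\leq CM_0$. The proof of Theorem~\ref{thm:Main} is complete.

\section{Error Estimates}\label{sec:Errors}
We now prove Theorem~\ref{thm:Control}. In this section $d=2,3$, and constants may
also depend on $a$ and $b$. From \eqref{eq:GreenUpper}, \eqref{eq:GreenGradient} and
the Poincar\'e inequality on the elements we have
\begin{equation}\label{eq:gj}
 \|g_j\|_\O\leq C,\qquad\|g_j-G_{x_j,h}\|_{L^1(\O)}\leq C\iota h.
\end{equation}

\subsection{An Estimate That Is Uniform in the Data}\label{subsec:Uniform}
Let $0<\gamma<\min(\alpha_0,2-d/2)$ and $f\in\LT$. We can choose $q$ in
\eqref{eq:Potential} so that $\gamma<1-d/q$. Theorem~\ref{thm:Main}\,(ii) then gives
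$\|S_hf\|_{C^{0,\gamma}(\bar\O)}\leq C\|f\|_\O$, and the same bound follows for $Sf$
by letting $h\to0$. The Aubin--Nitsche argument gives
$\|(S-S_h)f\|_\O\leq C\eta_h^2\|f\|_\O$. We insert these bounds into the interpolation
inequality
\begin{equation*}
 \|w\|_{L^\infty(\R^d)}\leq C\|w\|_{L^2(\R^d)}^{2\gamma/(d+2\gamma)}
 |w|_{C^{0,\gamma}(\R^d)}^{d/(d+2\gamma)}
\end{equation*}
for $w=(S-S_h)f$. Since $w(z)=(G_z-G_{z,h},f)$, we find
\begin{equation}\label{eq:GreenError}
 \|G_z-G_{z,h}\|_\O\leq C\eta_h^{4\gamma/(d+2\gamma)}\qquad\forall\,z\in\O.
\end{equation}
\par
Let $\varepsilon=\max_j\|G_{x_j}-g_j\|_{L^1(\O)}$. By \eqref{eq:gj} and
\eqref{eq:GreenError},
\begin{equation*}
 \varepsilon\leq C\big(\eta_h^{4\gamma/(d+2\gamma)}+\iota h\big)\leq C.
\end{equation*}
The cost functionals $\Phi$ in \eqref{eq:OCP} and $\Phi_h$ in \eqref{eq:DOCP} differ
on $U$ by at most $C\varepsilon\sum_j(1+|d_j|)$. Using
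$\Phi'(\bar u)(\bar u_h-\bar u)\geq0$ and $\Phi_h(\bar u_h)\leq\Phi_h(\bar u)$, we
obtain
\begin{equation*}
 \sum_{j=1}^J(G_{x_j},\bar u-\bar u_h)^2+\beta\|\bar u-\bar u_h\|_\O^2
 \leq2[\Phi(\bar u_h)-\Phi(\bar u)]\leq C\varepsilon\sum_{j=1}^J(1+|d_j|).
\end{equation*}
Part (a) follows, because $|e_j-(G_{x_j},\bar u-\bar u_h)|\leq C\varepsilon$.

\subsection{Removal of the Singularities of the Adjoint State}\label{subsec:Local}
For the rest of this section, constants may depend on all data of \eqref{eq:OCP}. Let
\begin{equation*}
 \tilde u=\Pi(-Q_hR_h\bar p/\beta)=\Pi\Big(-\beta^{-1}\sum_{j=1}^J\bar r_jg_j\Big),
 \qquad\tau_j=(g_j,\tilde u)-\bar y(x_j).
\end{equation*}
The inequality $(\Pi(t)-\Pi(t'))^2\leq(t-t')(\Pi(t)-\Pi(t'))$ and
\eqref{eq:DOptimality} imply
\begin{equation*}
 \beta\|\tilde u-\bar u_h\|_\O^2\leq-\sum_{j=1}^Je_j(g_j,\tilde u-\bar u_h)
 =-\sum_{j=1}^Je_j(e_j+\tau_j),
\end{equation*}
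and therefore $\sum_je_j^2+2\beta\|\tilde u-\bar u_h\|_\O^2\leq\sum_j\tau_j^2$. Since
\begin{equation*}
 \tau_j=(g_j,\tilde u-\bar u)+(g_j-G_{x_j,h},\bar u)+(R_h\bar y-\bar y)(x_j),
\end{equation*}
we conclude from \eqref{eq:gj} that
\begin{equation}\label{eq:Basic}
 \max_j|e_j|+\|\bar u-\bar u_h\|_\O\leq C\Big(\|\bar u-\tilde u\|_\O
 +\max_j|(\bar y-R_h\bar y)(x_j)|+\iota h\Big).
\end{equation}
\par
To estimate $\bar u-\tilde u$ we use, as in \cite{BMV,BS}, that a constraint is active
near the points $x_j$ with $j\in\cJ=\{j:\,\bar r_j\neq0\}$. By
Theorem~\ref{thm:Main}\,(iii), near such a point $G_{x_j,h}$ is large and the other
discrete Green's functions are bounded. Hence there is $r_*>0$ such that, for
$j\in\cJ$ and $h\leq r_*/2$,
\begin{equation}\label{eq:Active}
 \operatorname{sign}(\bar r_j)\,R_h\bar p\geq\beta\max(|a|,|b|)
\end{equation}
in $B(x_j,2r_*)$ if $d=2$, and in $B(x_j,2r_*)\setminus B(x_j,\kappa h)$ if $d=3$.
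Letting $h\to0$ and using \eqref{eq:GreenError}, we see that $\bar p$ satisfies the
same inequality almost everywhere in $B(x_j,2r_*)$.
\par
Consequently $\tilde u$ and $\bar u$ equal the same bound in $B(x_j,r_*)$, except
possibly in $B(x_j,(\kappa+1)h)$ when $d=3$. These exceptional balls contribute at
most $C(b-a)h^{3/2}$ to $\|\bar u-\tilde u\|_\O$. By \eqref{eq:GreenGradient},
$\nabla R_h\bar p$ is bounded in $L^2$ on the union of the elements that meet $\O_*$.
Thus
\begin{equation*}
 \beta\|\bar u-\tilde u\|_{\O_*}\leq\|\bar p-Q_hR_h\bar p\|_{\O_*}
 \leq\|\bar p-R_h\bar p\|_{\O_*}+C\iota h,
\end{equation*}
and part (b) follows from \eqref{eq:Basic}.

\begin{remark}\label{rem:Smooth}
If $A=I$, $k=1$ and $\O$ is convex, the first two terms on the right-hand side of (b)
are $O(h^2|\ln h|)$ by \cite[Section~5.1]{BS} and \cite[Lemma~5.5]{BMV}. For fixed
data, (b) then gives the order $h$ for piecewise constant controls. For the
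variational discretization it gives $h^2|\ln h|$ if $d=2$ and $h^{3/2}$ if $d=3$.
These orders agree with those of \cite{BS} for $d=2$ and are higher than the order
$h|\ln h|$ obtained there for $d=3$.
\end{remark}

\subsection{Quasi-Optimality}\label{subsec:Quasi}
Let $s$ be as in (c). The weight $\omega^{-s}$ is comparable to
$\sum_j|x-x_j|^{-s}$. So $\cP_h$ is uniformly bounded on $L^2(\omega^{-s}dx)^d$ by
\eqref{eq:Weighted}, and then on $L^2(\omega^sdx)^d$ by \eqref{eq:Symmetry}. Since
$R_h$ is a projection onto $V_h$, it follows that
\begin{equation}\label{eq:Cea}
 \|v-R_hv\|_\pm\leq C\inf_{\chi\in V_h}\|v-\chi\|_\pm.
\end{equation}
\par
Because $s>d-2$, each $F_{x_j}$ belongs to $L^2(\omega^sdx)^d$. Because $s<2$, we can
choose $q$ in \eqref{eq:Potential} with $s<d(1-2/q)$, and H\"older's inequality gives
$\|\omega^{-s/2}\cF f\|_\O\leq C\|f\|_\O$. Hence
\begin{equation}\label{eq:Embeddings}
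 \|G_{x_j,h}\|_+\leq C,\qquad\|S_hf\|_-\leq C\|f\|_\O,\qquad\|v\|_\O\leq C\|v\|_+,
\end{equation}
where the last estimate holds for $v\in W^{1,1}_0(\O)$ by the identity in
\eqref{eq:Potential} with bounded $f$. Letting $h\to0$ in the first two estimates
shows that $\|\bar p\|_+$ and $\|\bar y\|_-$ are finite.
\par
Let $E$ be the expression in parentheses on the right-hand side of (c). By
\eqref{eq:PointValue}, \eqref{eq:Cea} and \eqref{eq:Embeddings},
\begin{equation*}
 \max_j|(\bar y-R_h\bar y)(x_j)|+\|\bar p-R_h\bar p\|_\O
 \leq C\big(\|\bar y-R_h\bar y\|_-+\|\bar p-R_h\bar p\|_+\big)\leq CE.
\end{equation*}
This implies $\max_j|e_j|+\|\bar u-\bar u_h\|_\O\leq CE$. Indeed, for $\iota=1$ we use
(b), and for $\iota=0$ we use \eqref{eq:Basic} and
$\beta\|\bar u-\tilde u\|_\O\leq\|\bar p-R_h\bar p\|_\O$. Finally,
\begin{equation*}
 R_h\bar y-\bar y_h=S_h(\bar u-\bar u_h),\qquad
 R_h\bar p-\bar p_h=\sum_{j=1}^Je_jG_{x_j,h},
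\end{equation*}
and part (c) follows from \eqref{eq:Cea}, \eqref{eq:Embeddings} and the triangle
inequality.

\section{Concluding Remarks}\label{sec:Conclusion}
On quasi-uniform meshes, the Galerkin method inherits the basic pointwise estimates
for equations with measurable coefficients, in the forms given in
Theorem~\ref{thm:Main}, even when it has no discrete maximum principle. For the point
tracking problem, neither the smoothness of the coefficients nor the convexity of the
domain is needed for convergence.
\par
Parts (ii), (iv) and (v) of Theorem~\ref{thm:Main} also cover nonsymmetric and
quasilinear equations of linear growth. Suppose that the Galerkin equations for $v$
hold with $A\nabla v$ replaced by a measurable flux $\sigma$ such that
$\sigma\cdot\nabla v\geq|\nabla v|^2$ and $|\sigma|\leq\Lambda|\nabla v|$. Then
$|\sigma-\Lambda^2\nabla v|\leq(\Lambda^2-\frac12)|\nabla v|$. The construction
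\eqref{eq:Matrix} with $m=\Lambda^2$ gives $\sigma=\tilde A\nabla v$, where $\tilde A$
is symmetric with eigenvalues in $[\frac12,2\Lambda^2]$, and the theorem applies to
$2\tilde A$.
\par
Several constants were obtained by contradiction, so we have no explicit values for
them. The proofs use quasi-uniformity and assume that the stiffness matrix is computed
exactly. For $d\geq3$ they give no information on the sign of $G_{z,h}$ within
distance $\kappa h$ of the pole, and this is the origin of the term $h^{3/2}$ in
Theorem~\ref{thm:Control}\,(b).

\appendix
\section{Superapproximation and the Caccioppoli Inequality}\label{append:Caccioppoli}
\begin{proof}[Proof of \eqref{eq:Super}]
Let $\bar v$ be the mean of $v$ over $T$, and let $\phi_0$ and $\phi_1$ be the Taylor
polynomials of $\phi$ of degrees $0$ and $1$ at a point of $T$. The function
\begin{equation*}
 w=(\phi-\phi_0)(v-\bar v)+(\phi-\phi_1)\bar v
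\end{equation*}
differs from $\phi v$ by a polynomial of degree at most $k$. Hence
$\phi v-I_h(\phi v)=w-I_hw$ on $T$. Moreover,
\begin{equation*}
 \|\nabla w\|_{L^\infty(T)}\leq Ch\big(\|\nabla\phi\|_{L^\infty(T)}
 \|\nabla v\|_{L^\infty(T)}+\|D^2\phi\|_{L^\infty(T)}|\bar v|\big).
\end{equation*}
The claim follows from \eqref{eq:Ih} and \eqref{eq:Inverse}.
\end{proof}

\begin{proof}[Proof of \eqref{eq:Caccioppoli}]
We argue as in \cite{DGS}. If $h\leq r\leq2h$, the elements that meet $B(x,r)$ lie in
$B(x,2r)$, and \eqref{eq:Inverse} suffices. Let $r>2h$. Choose
$\phi\in C_c^\infty(B(x,3r/2))$ with $0\leq\phi\leq1$, $\phi=1$ on $B(x,r)$ and
$r|\nabla\phi|+r^2|D^2\phi|\leq C$. The elements that meet the support of $\phi$ lie
in $B(x,2r)$, and $\phi^2v$ vanishes on $\p\O$. So $\chi=I_h(\phi^2v)$ is an admissible
test function, and
\begin{equation}\label{eq:Identity}
 \int_\O\phi^2A\nabla v\cdot\nabla v\,dx
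 =\fa(v,\phi^2v-\chi)-2\int_\O\phi v\,A\nabla v\cdot\nabla\phi\,dx.
\end{equation}
On each of these elements $|\nabla(\phi^2)|\leq Cr^{-1}(\min_T\phi+h/r)$. By
\eqref{eq:Super} and \eqref{eq:Inverse},
\begin{equation*}
 \|\nabla v\|_T\|\nabla(\phi^2v-\chi)\|_T
 \leq Cr^{-1}\|\phi\nabla v\|_T\|v\|_T+Cr^{-2}\|v\|_T^2.
\end{equation*}
Summing over the elements, we obtain from \eqref{eq:Identity} that
\begin{equation*}
 \|\phi\nabla v\|_\O^2\leq Cr^{-1}\|\phi\nabla v\|_\O\|v\|_{B(x,2r)}
 +Cr^{-2}\|v\|_{B(x,2r)}^2,
\end{equation*}
and Young's inequality completes the proof.
\end{proof}

\end{document}
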